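# A Trichotomy for Approximate Planning in Two-Agent Transition-Independent Decentralized MDPs with Finite-State Rewards and Penalties

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a transition-independent decentralized MDP, agents move independently and share a reward that depends on their histories. We determine which rewards computed by finite automata permit efficient approximate planning. The setting has two agents, a finite horizon and additive error $\varepsilon$. The automaton is fixed, and an instance uses it a fixed number $k\ge2$ of times, with weights of either sign and total magnitude at most one. There are exactly three cases, and it is decidable which one holds. If the reward depends only on which finite-state local events occur, there is a fully polynomial approximation scheme. If it also needs the order of their last occurrences, there is a polynomial-time approximation scheme with exponent $O(1/\varepsilon)$. This exponent is nearly optimal under the Exponential Time Hypothesis. For every other finite-state reward, planning to some constant accuracy is NP-hard. The worst-case size of approximate coverage sets follows the same trichotomy, with no complexity assumption.

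## 1. INTRODUCTION

Finite-horizon decentralized MDPs are NEXP-complete [7], and several natural restrictions of them are no easier [2]. Becker, Zilberstein, Lesser and Goldman [5] found a restriction that does help. Their agents, modeled on planetary rovers, have independent transitions. The agents interact through a list of rewards and penalties, each paid when one event occurs in the first agent's history and another occurs in the second's. The coverage set algorithm of [5] exploits this structure by collecting one agent's best responses to everything that the other might do.

That work left open how far the approach extends. It showed that conditions such as "at least once" become events when a few bits are added to the local states. It also considered rewards for one event preceding another, and asked for a more compact treatment of them. Many other team objectives are just as easy to state. The rovers might have to meet, avoid each other, or answer each other's requests promptly. It was not known whether such objectives need a better encoding or are inherently harder.

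We settle this question for joint rewards computed by a fixed finite automaton. We consider additive approximation for two agents with a finite horizon, and allow a fixed number $k\ge2$ of rewards or penalties. Unless P = NP, *an approximation scheme exists exactly when the reward can be expressed by finite local memory and the order of finitely many local events.* These are the two extensions considered in [5], provided that a repeating event is timed by its last occurrence. Beyond them, no encoding and no algorithm gives an approximation scheme.

| The reward depends on | Size of $\varepsilon$-coverage sets (horizon $T$) | Planning (input size $n$) |
|---|---|---|
| I. Which events occur | $\mathrm{poly}(1/\varepsilon)$ | time $\mathrm{poly}(n,1/\varepsilon)$ |
| II. Also their order | $T^{\Theta(1/\varepsilon)}$ for fixed small $\varepsilon$ | time $n^{O(1/\varepsilon)}$ for fixed $\varepsilon$ |
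| III. Anything more | $2^{\Omega(T)}$ for some fixed $\varepsilon$ | NP-hard for some fixed $\varepsilon$ |

Earlier planning results concern particular kinds of reward. Exact planning with an unrestricted list of event rewards is NP-complete [6]. Petrik and Zilberstein [13] gave an approximation algorithm whose cost is governed by the number of such rewards, so the scheme in case I is essentially known. Beynier and Mouaddib [8] and Yin and Tambe [18] treat temporal constraints by heuristic or locally optimal methods. Neary et al. [12] describe team tasks by automata and give a sufficient condition for decomposing them among agents that synchronize. Pontiggia et al. [14] show that infinite-horizon planning for independent agents with a temporal-logic objective is undecidable. We know of no earlier classification of planning complexity over all finite-state joint rewards.

Classifying a problem by a fixed constraint type goes back to Schaefer [15]. We use the closure properties of automatic relations [11] and the gap between polynomial and exponential growth of regular languages [16]. The criterion for case I is a version of the finite-index criterion for monadic decomposability [4]. Tesson and Thérien [17] used finite monoids to find hard communication problems inside regular languages, and Section 3.3 follows that general strategy. The main new steps are a normal form for case II, an approximation scheme for it, and lower bounds that apply to every reward in cases II and III.

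Section 2 defines the problem and states the classification. Section 3 analyzes finite-state rewards. Section 4 presents the algorithm, and Section 5 proves the lower bounds.

## 2. FORMAL PROBLEM DESCRIPTION

Two agents act for $T$ steps without communicating. Each observes its own state, and their random transitions are independent.

**DEFINITION 1.** A *local MDP* has an explicitly listed set of states in layers $0,\dots,T$, with an initial state in layer 0. Each state before layer $T$ has at least one action. An action gives a rational probability distribution on the next layer, and each transition has a rational local reward. A *history* is a sequence of transitions from the initial state. A *policy* maps each history of length less than $T$ to an action. The expected total local reward of agent $i$ under policy $\pi_i$ is $V_i(\pi_i)$.

### 2.1 Finite-State Joint Rewards

**DEFINITION 2.** A *task* $f$ is given by finite alphabets $\Sigma_1,\Sigma_2$ and a deterministic finite automaton over $\Sigma_1\times\Sigma_2$ whose states carry rational values in $[-1,1]$. For words $x\in\Sigma_1^*$ and $y\in\Sigma_2^*$ of equal length, $f(x,y)$ is the value of the state reached by reading them in parallel.

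**DEFINITION 3.** An instance of $\mathrm{PLAN}(f,k)$ consists of two local MDPs with the same horizon and $k$ *terms* $(\ell_j^1,\ell_j^2,c_j)$. The map $\ell_j^i$ labels the transitions of agent $i$ with letters of $\Sigma_i$. The weights $c_j$ are rational, may have either sign, and satisfy $\sum_j|c_j|\le1$. The *global value* of a joint policy is

$$GV(\pi_1,\pi_2)=V_1(\pi_1)+V_2(\pi_2)+\sum_{j=1}^k c_j\,\mathbb E\,f\big(\ell_j^1(\Phi_1),\ell_j^2(\Phi_2)\big),$$

where $\Phi_i$ is the complete history generated by $\pi_i$. Its maximum is denoted OPT.

For example, $f$ may test whether rover 1 arrives before rover 2, and the $k$ terms may apply this test at $k$ sites.

We write $n$ for the bit length of the instance, so $T\le n$. To *solve an instance to accuracy* $\varepsilon\in(0,1]$ is to compute a number within $\varepsilon$ of OPT. Our algorithms also return a joint policy of value at least $\mathrm{OPT}-\varepsilon$. Hidden constants may depend on $f$ and $k$.

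**DEFINITION 4.** An *$\varepsilon$-coverage set* for agent 1 is a set $O$ of its policies such that, for every $\pi_2$,

$$\max_{\pi\in O}GV(\pi,\pi_2)\ \ge\ \max_{\pi}GV(\pi,\pi_2)-\varepsilon .$$

The definition for agent 2 is symmetric.

### 2.2 Expressiveness of Events

**DEFINITION 5.** A *monitor* for agent $i$ is a deterministic finite automaton over $\Sigma_i$ with finitely many distinguished sets of transitions, called *events*. The *stamp* of an event on a word is the last step at which one of its transitions is taken, or 0 if there is none. The *summary* of the word consists of the final state and all the stamps.

**DEFINITION 6.** A task is a *precedence task* if there is a monitor for each agent such that $f(x,y)$ is determined by the two final states and the comparisons ($<$, $=$ or $>$) between stamps of $x$ and stamps of $y$. It is an *event task* if monitors can be chosen whose final states alone determine it.

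Once the monitor state is added to the local state, ending in a given monitor state is a proper event in the sense of [5]. Event tasks therefore correspond to the joint reward structures of that paper.

**DEFINITION 7.** Words $x,x'\in\Sigma_1^T$ are *equivalent* if $f(x,y)=f(x',y)$ for all $y\in\Sigma_2^T$. Equivalence on $\Sigma_2^T$ is defined symmetrically. Let $\nu(T)$ be the larger of the two numbers of equivalence classes.

**THEOREM 1.** *Fix a task $f$ and an integer $k\ge2$. Exactly one of the following holds, and it is decidable from the automaton which one.*

**I.** *The function $\nu$ is bounded, and $f$ is an event task. Every instance of $\mathrm{PLAN}(f,k)$ has $\varepsilon$-coverage sets of size $\mathrm{poly}(1/\varepsilon)$ and can be solved to accuracy $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$.*

**II.** *The function $\nu$ is unbounded but polynomially bounded, and $f$ is a precedence task but not an event task. In this case:*

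- *For a computable function $h$, every instance has $\varepsilon$-coverage sets of size $h(\varepsilon)T^{O(1/\varepsilon)}$ and can be solved to accuracy $\varepsilon$ in time $h(\varepsilon)n^{O(1/\varepsilon)}$.*
- *For every sufficiently small $\varepsilon$, there are instances with arbitrarily large $T$ in which every $\varepsilon$-coverage set has size $T^{\Omega(1/\varepsilon)}$.*
- *Time $\mathrm{poly}(n,1/\varepsilon)$ is impossible unless P = NP. Under the Exponential Time Hypothesis (ETH), time $h'(\varepsilon)n^{O(\varepsilon^{-\gamma})}$ is impossible for every $\gamma<1$ and computable $h'$.*

**III.** *The function $\nu$ is $2^{\Omega(T)}$ for infinitely many $T$, and $f$ is not a precedence task. For some $\varepsilon_f>0$, solving $\mathrm{PLAN}(f,k)$ to accuracy $\varepsilon_f$ is NP-hard. There are instances with arbitrarily large $T$ in which every $\varepsilon_f$-coverage set has size $2^{\Omega(T)}$.*

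*The bounds on coverage sets apply to either agent. All the lower bounds hold with two terms and zero local rewards.*

In the rover domain, "each rover takes at least three pictures" has type I. "Rover 1 first reaches the site at most three steps before rover 2 does" has type II. So does "every request of rover 1 is eventually followed by a response of rover 2," since it compares only the last request with the last response.

Replacing "eventually" with "within three steps" gives type III, because all sets of well-spaced request times become distinguishable. The task "the rovers are at the site together at some time" also has type III.

## 3. STRUCTURE OF FINITE-STATE TASKS

This section shows that every task either is a precedence task or contains one of two hard coordination games. It also finds a third game in every precedence task that is not an event task.

Identify two words over $\Sigma_1\times\Sigma_2$ if replacing one with the other, inside any word, never changes $f$. The classes form a finite monoid $M$, the *syntactic monoid*. Let $g(x,y)\in M$ be the class of $(x,y)$, and write $f=\varphi\circ g$. The map $g$ is onto and turns concatenation into multiplication. By definition,

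$$r\ne r'\ \Longrightarrow\ \varphi(prq)\neq\varphi(pr'q)\ \text{ for some }p,q\in M. \tag{1}$$

Subsets of $M$ and of $M\times M$ also form finite monoids under elementwise multiplication. An element $e$ is *idempotent* if $e^2=e$. Fix $\omega\ge1$ such that every $\omega$-th power in each of these three monoids is idempotent.

### 3.1 Choosing Canonical Words

Let $\hat x$ be the lexicographically least word equivalent to $x$, and let $K_i$ be the set of these *canonical words* for agent $i$. Then $f(x,y)=f(\hat x,\hat y)$.

Regular relations on words of equal length are effectively closed under Boolean operations and quantification [11]. Equivalence is therefore regular, and so are $K_i$ and the set of pairs $(x,\hat x)$. Fix a deterministic automaton for $K_i$, and delete every state that lies on no accepting path.

Call $K_i$ *branching* if some state has two outgoing transitions that both stay in its strongly connected component. If $K_i$ is not branching, each component is a simple cycle or a single state without a loop. The next proposition is the standard analysis of growth [16], in the form that we need.

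**PROPOSITION 1.** *One of the following holds for $K_i$, and it is decidable which one.*

*(a) It is branching, and it contains $u\{v_0,v_1\}^*w$ for some distinct words $v_0,v_1$ of equal length.*

*(b) It is not branching, and there are words $u,w$ and nonempty words $v,s,v'$ of equal length such that the words $uv^jsv'^{\,l}w$, for $j,l\ge0$, are pairwise distinct members of $K_i$.*

*(c) It is not branching, and it has a bounded number of words of each length.*

**PROOF.** A branching state lies on two closed walks with different first letters. Repeating them to a common length gives (a).

Suppose that there is no branching, but a path leads from one cycle to another. Extend it along the second cycle until its length is a multiple of both cycle lengths. Let $s$ be its label, and let $v,v'$ label the closed walks of the same length at its two ends. Choose $u,w$ to complete an accepting path. The step at which the run on $uv^jsv'^{\,l}w$ leaves the first cycle determines $j$, and the length then determines $l$. This gives (b).

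Otherwise an accepting run meets at most one cycle. There are finitely many choices for its parts before and after that cycle, and its length determines the rest. This gives (c). □

### 3.2 Building the Monitors

**THEOREM 2.** *If neither $K_1$ nor $K_2$ is branching, then $f$ is a precedence task. If $\nu$ is bounded, then $f$ is an event task.*

**PROOF.** We show that boundedly many positions in the canonical words determine $f$, and then that each agent can track its positions online.

*Marks.* Let $P$ be a common multiple of all cycle lengths in the two automata, and put $H=P\omega$. Call position $t$ of a canonical word *marked* if $t\le2H$, or if its run changes component at one of the steps $t-2H+1,\dots,t$. The *tag* of a mark consists of $t\bmod H$ and the letter at $t$.

Marks and tags depend only on the prefix up to $t$. A run changes component boundedly often, so a canonical word has at most $\mu$ marks, for a constant $\mu$. If $t$ is unmarked, the $2H$ letters ending at $t$ are read along one cycle and have period $P$. In particular, the letters at $t$ and $t-H$ agree.

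*The order of the marks determines the reward.* Let $p_t\in M$ be the class of the first $t$ letter pairs of $(\hat x,\hat y)$. If $t$ is unmarked in both words, the last $2H$ letter pairs form a word $W^{2\omega}$ with $|W|=P$. Hence

$$p_t=p_{t-2H}\,g(W)^{2\omega}=p_{t-2H}\,g(W)^{\omega}=p_{t-H}.$$

Scan the two words while keeping a table that holds, for each residue modulo $H$, the latest triple $(\hat x_t,\hat y_t,p_t)$ with $t$ of that residue. Initially it holds only $p_0=1$.

A position that is unmarked in both words leaves the table unchanged. At any other position, each of the two letters is given by a tag or is the letter already in the table. The value $p_t$ then follows from $p_{t-1}$, which is also in the table.

Thus $f(x,y)=\varphi(p_T)$ is determined by $T\bmod H$, the two ordered lists of tags, and the comparisons between marked positions of $\hat x$ and marked positions of $\hat y$.

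*Tracking the marks.* The beginning of $\hat x$ may depend on the end of $x$, so the monitor must keep several candidates. Take a deterministic automaton $U$ that accepts the pairs $(x,\hat x)$. Form its product with the automaton for $K_1$ and finite counters, so that each transition determines whether the current position is marked, and its tag. Delete the states that lie on no accepting path.

For an input prefix $x$ and a state $q$ of $U$, there is at most one word $r$ such that $(x,r)$ leads to $q$. Otherwise a common accepting continuation would give one input two canonical words. This $r$ is a prefix of a canonical word, so it has at most $\mu$ marks.

The monitor has $\mu|U|+1$ events, where $|U|$ is the number of states. Its state holds the time modulo $H$ and the set of states of $U$ that can be reached on the current input prefix. For each such state, it also holds the list of tags of the corresponding $r$, with an event name attached to each tag. This is a finite amount of information. We maintain the invariant that the stamp of an attached event equals the position of its mark.

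On reading a letter, the monitor triggers the first event whose name is not in use. Such an event exists because at most $\mu|U|$ names are in use. Each state of $U$ that is now reachable has a unique run leading to it. It inherits the list of its predecessor on that run. If the last transition creates a mark, the new tag is appended with the name of the triggered event. The invariant is preserved, since no name that was already in use has its stamp changed.

At the end exactly one accepting state of $U$ is reachable, and its list describes the marks of $\hat x$. Together with the same construction for agent 2, this shows that $f$ is a precedence task.

*Bounded $\nu$.* Let $y_l(T)$ be the $l$-th word of length $T$ in $K_2$, in lexicographic order, when it exists. Only finitely many indices $l$ occur. For each $l$ and each value $c$ of $f$, the closure properties show that these sets are regular:

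$$\{y:\hat y=y_l(|y|)\},\qquad \{x: f(x,y_l(|x|))=c\}.$$

One monitor computes the index $l$ of $\hat y$. The other computes $f(x,y_l(|x|))$ for every $l$. Their final states determine $f(x,y)$. □

### 3.3 Extracting Coordination Games

In the games below, each agent produces a string of a common length $N$. It is either a bit string $z$ or a *pointer* $\langle j\rangle=\mathsf L^{j-1}\mathsf Q\,\mathsf R^{N-j}$. Brackets denote indicators.

$$\mathrm{LOOKUP}(z,\langle j\rangle)=z_j,\qquad \mathrm{AGREE}(z,z')=[z=z'],\qquad \mathrm{MEET}(\langle i\rangle,\langle j\rangle)=[i=j].$$

**DEFINITION 8.** A *code* replaces each symbol of a string with a fixed block of letters, all blocks having the same positive length, and adds a fixed prefix and suffix. The task $f$ *simulates* a game $G$ if, for all inputs of all lengths,

$$c_1f(C_1\xi,C_1'\xi')+c_2f(C_2\xi,C_2'\xi')=\kappa+\delta\,G(\xi,\xi').$$

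Here $C_1,C_1',C_2,C_2'$ are codes with the same prefix, block and suffix lengths. The numbers $c_1,c_2,\kappa,\delta$ are rational constants with $|c_1|+|c_2|\le1$ and $\delta>0$.

We will use (1) as follows. Suppose that the product of the blocks in $M$, possibly multiplied by fixed elements on either side, takes just two values $r\ne r'$. Suitable prefixes and suffixes then make $f$ a nonconstant affine function of the indicator of $r$. The sign of the weight controls the sign of the slope.

For words $X,X'\in\Sigma_1^*$ of equal length, define

$$S(X)=\{g(X,Y)\},\qquad D(X,X')=\{(g(X,Y),g(X',Y))\},$$

where $Y$ ranges over $\Sigma_2^{|X|}$. Both maps turn concatenation into multiplication of sets. The two projections of $D(X,X')$ are $S(X)$ and $S(X')$.

**PROPOSITION 2.** *Let $X_0=VW_0V'$ and $X_1=VW_1V'$ have equal length, with $S(V)$ and $S(V')$ idempotent. Suppose that $uX_0w$ and $uX_1w$ are inequivalent for some $u,w$. Then there are idempotents $e\in S(V)$ and $e'\in S(V')$ and a word $Y_Q$ such that the elements $r_i=g(X_i,Y_Q)$ satisfy*

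$$r_0\ne r_1,\qquad er_i=r_i=r_ie'\quad(i=0,1).$$

**PROOF.** Some $Y$ has $g(X_0,Y)\ne g(X_1,Y)$. Splitting $Y$ into three parts expresses these elements as $pq_0p'$ and $pq_1p'$, with $p\in S(V)$ and $p'\in S(V')$.

Because $S(V)^2=S(V)$, the element $p$ is a product of $|M|+2$ elements of $S(V)$. Two of the first $|M|+1$ partial products coincide. Hence $p=p_1p_2$ and $p_1q=p_1$ for some $p_1,q,p_2\in S(V)$. With $e=q^\omega$ we get $p=p_1ep_2$. In the same way, $p'=p_3e'p_4$ with all three factors in $S(V')$ and $e'$ idempotent.

Replace the first and last parts of $Y$ with words that produce $ep_2$ and $p_3e'$, and call the result $Y_Q$. Then $r_i=ep_2q_ip_3e'$. These two elements differ because $p_1r_ip_4=pq_ip'$. □

**THEOREM 3.** *If $K_1$ is branching, then $f$ simulates LOOKUP or AGREE.*

**PROOF.** Take $u,v_0,v_1,w$ from Proposition 1(a). The map $S$ has finitely many values, so there are distinct words $\alpha,\beta\in\{v_0,v_1\}^+$ of equal length with $S(\alpha)=S(\beta)$. Put

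$$A=\alpha^\omega,\quad A'=\beta^\omega,\quad Z_0=(AAA)^\omega,\quad Z_1=(AA'A)^\omega .$$

The set $E=S(A)=S(A')$ is idempotent. So is $\Delta=D(A,A)=\{(p,p):p\in E\}$. The set

$$D=D(Z_0,Z_1)=\big(\Delta\,D(A,A')\,\Delta\big)^\omega$$

satisfies $D^2=D$ and $\Delta D\Delta=D$, and both of its projections equal $E$.

Agent 1 encodes the bits 0 and 1 by $Z_0$ and $Z_1$. In each case below, $\Pi$ denotes the product in $M$ of the $N$ pairs of blocks.

*Case 1: $(e,e)\in D$ for every idempotent $e\in E$.* The words $uZ_0w$ and $uZ_1w$ are distinct canonical words, so they are inequivalent. Apply Proposition 2 with $V=V'=A$ to obtain $e,e',Y_Q,r_0,r_1$. By assumption, there are words $Y_L,Y_R$ with $g(Z_i,Y_L)=e$ and $g(Z_i,Y_R)=e'$ for both $i$.

Encode $\mathsf L,\mathsf Q,\mathsf R$ by $Y_L,Y_Q,Y_R$. On input $(z,\langle j\rangle)$ we get $\Pi=r_{z_j}$, so $f$ simulates LOOKUP.

*Case 2: $(e,e)\notin D$ for some idempotent $e\in E$.* Choose a pair $(e,p)\in D$. Then $(e,epe)\in\Delta D\Delta=D$, so $(e,a)\in D$ for $a=(epe)^\omega$. Symmetrically we obtain $(b,e)\in D$. The elements $a,b$ are idempotent and differ from $e$. Multiplying them by $e$ on either side leaves them unchanged. There are words $Y_0,Y_1$ with

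$$g(Z_0,Y_0)=e,\quad g(Z_1,Y_0)=a,\quad g(Z_0,Y_1)=b,\quad g(Z_1,Y_1)=e .$$

If $aba\ne a$, encode $\mathsf L$ and $\mathsf R$ by $Y_0$, and $\mathsf Q$ by $Y_1$. Every block except the $j$-th contributes $e$ or $a$. Hence $a\Pi a$ equals $aba$ when $z_j=0$ and equals $a$ when $z_j=1$. This simulates LOOKUP. If $bab\ne b$, exchange $Y_0$ with $Y_1$ and use $b\Pi b$.

We may now assume that $aba=a$ and $bab=b$. A nonempty product of $a$'s and $b$'s then equals its first factor times its last factor. Let agent 2 encode the bits of $z'$ by $Y_0$ and $Y_1$. Block $t$ contributes $e$ if the bits agree, $a$ if $(z_t,z_t')=(1,0)$, and $b$ if $(z_t,z_t')=(0,1)$.

- Suppose that $ba\ne a$. Then $\Pi a=ba$ if there is a disagreement and the first one is $(0,1)$. Otherwise $\Pi a=a$. One term therefore detects that condition. A second term, with both agents' bits complemented, detects that the first disagreement is $(1,0)$. The two indicators sum to $[z\ne z']$. Taking $c_1=c_2=\pm\frac12$ with the appropriate sign simulates AGREE.
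- Suppose that $ab\ne a$. The same argument applies to $a\Pi$ and the last disagreement.
- Suppose that $ab=ba=a$. Then $b=bab=ab=a$. So $\Pi=e$ if $z=z'$, and $\Pi=a\ne e$ otherwise. This simulates AGREE. □

**THEOREM 4.** *If $K_1$ satisfies Proposition 1(b), then $f$ simulates MEET.*

**PROOF.** Replace $v,s,v'$ with $v^\omega$, $sv'^{\,\omega-1}$ and $v'^{\,\omega}$. Property (b) still holds. Now $D(v,v')$ is idempotent, and so are its projections $S(v)$ and $S(v')$. Apply Proposition 2 to

$$X_0=v\,s\,v'\,v',\qquad X_1=v\,v\,s\,v'$$

to obtain $e,e',Y_Q,r_0,r_1$.

The set $D(v,v')$ contains a pair with first entry $e$, and hence also the $\omega$-th power of that pair. So some word $Y$ has $g(v,Y)=e$ and $g(v',Y)=a$ with $a$ idempotent. Likewise, some $Y'$ has $g(v,Y')=b$ and $g(v',Y')=e'$ with $b$ idempotent.

In both terms, agent 2 encodes $\mathsf L,\mathsf Q,\mathsf R$ by $Y^4,Y_Q,Y'^{\,4}$, and agent 1 encodes $\mathsf L,\mathsf R$ by $v^4,v'^{\,4}$. Agent 1 encodes $\mathsf Q$ by $X_0$ in the first term and by $X_1$ in the second. On input $(\langle i\rangle,\langle j\rangle)$, the two products can differ only in block $i$.

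- If $i<j$, that block contributes $e\,g(s,Y)\,a$ in both terms.
- If $i>j$, it contributes $b\,g(s,Y')\,e'$ in both terms.
- If $i=j$, the two full products are $r_0$ and $r_1$.

Use (1) to choose prefixes and suffixes that separate $r_0$ from $r_1$, and use them in both terms. Take $c_1=-c_2=\pm\frac12$ with the appropriate sign. The sum is a positive constant when $i=j$ and zero otherwise. □

Theorems 3 and 4 also hold for $K_2$, with the agents exchanged.

## 4. APPROXIMATE COVERAGE SET ALGORITHM

Let $f$ be a precedence task. We may assume that $1/\varepsilon$ is an integer. The algorithm keeps the outline of the coverage set algorithm [5]:

1. Attach the monitors to the local MDPs.
2. Solve agent 1's MDP for a short list of terminal rewards, called prices, which approximate every possible influence of agent 2.
3. Pair each resulting policy with a best response, and keep the best pair.

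```
function APPROX-CSA(instance, ε)
  attach the monitors to both local MDPs
  O ← ∅
  for each price u
      add to O an optimal policy for agent 1's augmented MDP
      with terminal reward u
  for each π1 in O
      compute a best response π2 and the value GV(π1, π2)
  return a pair of largest value
```

**Figure 1: Approximate coverage set algorithm**

### 4.1 Augmenting the Local MDPs

Each agent runs $k$ copies of its monitor, one on each labeling of its history. We regard these copies as a single monitor. By padding, assume that each agent's combined monitor has $q$ states and $d$ events. For an event task we take $d=0$.

The current summary can be updated from the previous summary and the latest transition. Adding it to the local state enlarges the MDP by a factor of at most $q(T+1)^d$.

The total joint reward is a function $J(\sigma,\sigma')\in[-1,1]$ of the final summaries. It depends only on their monitor states and on comparisons between their stamps. We set it to zero for combinations of states and comparisons that never arise.

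### 4.2 Finding an Approximate Coverage Set

A grid over all distributions of agent 2's stamps would be exponentially large in $T$. However, agent 1 needs to know only which quantile intervals of those stamps contain its own. This is the bracketing idea behind the Glivenko–Cantelli theorem.

**DEFINITION 9.** A *cut set* is a set $C\subseteq\{0,\dots,T\}$ with $|C|\le8d^2/\varepsilon$. Its *cells* are the single points of $C$ and the maximal intervals of its complement. A *price* is a function on agent 1's summaries that, for some cut set, depends only on the monitor state and the cell of each stamp. Its values are multiples of $\varepsilon/2$ in $[-1,1]$.

The prices can be enumerated by listing a cut set and a table of values. The number of such descriptions is at most

$$(T+2)^{8d^2/\varepsilon}\,\big(4/\varepsilon+1\big)^{q(16d^2/\varepsilon+1)^d}. \tag{2}$$

**PROPOSITION 3.** *For every distribution of agent 2's summary $\sigma'$, there is a price $u$ such that $|u(\sigma)-\mathbb E\,J(\sigma,\sigma')|\le\varepsilon/2$ for all $\sigma$.*

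**PROOF.** If $d=0$, round the expectation. Otherwise give each time $t$ a weight equal to the expected number of agent 2's stamps at $t$. The total weight is $d$.

Scan the times in order. Put $t$ in $C$ whenever the weight accumulated since the previous cut, including the weight of $t$, exceeds $\varepsilon/(8d)$. Then $|C|\le8d^2/\varepsilon$, and each interval in the complement of $C$ has weight at most $\varepsilon/(8d)$.

Group the summaries of agent 1 by their monitor state and the cells of their stamps. Two summaries in one group give the same value of $J$ unless a stamp of $\sigma'$ falls in one of the at most $d$ complementary intervals containing their stamps. This has probability at most $\varepsilon/8$. Since $|J|\le1$, their expectations differ by at most $\varepsilon/4$.

Choose one summary in each group, and round its expectation to the nearest multiple of $\varepsilon/2$. This defines $u$ on the group and adds an error of at most $\varepsilon/4$. □

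### 4.3 Selecting a Joint Policy

**THEOREM 5.** *For a fixed precedence task and fixed $k\ge1$, the set $O$ in Figure 1 is an $\varepsilon$-coverage set, and the returned joint policy has value at least $\mathrm{OPT}-\varepsilon$. The size of $O$ is at most (2), and the running time is at most (2) times $\mathrm{poly}(n,1/\varepsilon)$.*

**PROOF.** Fix $\pi_2$, and let $u$ be the price that Proposition 3 gives for its summary. The agents are independent, so every policy $\pi$ of agent 1 satisfies

$$\big|GV(\pi,\pi_2)-V_2(\pi_2)-V_1(\pi)-\mathbb E_\pi u(\sigma)\big|\le\varepsilon/2 .$$

Backward induction in the augmented MDP maximizes $V_1(\pi)+\mathbb E_\pi u(\sigma)$ over all history-dependent policies. The maximizer is therefore within $\varepsilon$ of a best response to $\pi_2$. Thus $O$ is an $\varepsilon$-coverage set.

Apply this to the second component of an optimal joint policy. Some $\pi_1\in O$ achieves at least $\mathrm{OPT}-\varepsilon$ with it, and hence also with a best response to $\pi_1$.

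To compute that best response, find the distribution of $\sigma$ by a forward pass. Then solve agent 2's augmented MDP with terminal reward $\mathbb E\,J(\sigma,\cdot)$. Each of these computations takes polynomial time in exact rational arithmetic. □

The same guarantee extends to larger teams with sparse pairwise interactions.

**PROPOSITION 4.** *Allow any number of agents, with each term applying a fixed precedence task to two of them and with $\sum_j|c_j|\le1$. Suppose that each agent is in at most $k$ terms and that the graph of interacting pairs has bounded treewidth. Then the problem can be solved to accuracy $\varepsilon$ in time $h(\varepsilon)n^{O(1/\varepsilon)}$ for a computable $h$. For an event task, time $\mathrm{poly}(n,1/\varepsilon)$ suffices.*

**PROOF.** Let $w_i$ be the total absolute weight of agent $i$'s terms, so that $\sum_iw_i\le2$. An agent with $w_i=0$ solves its own MDP. For any other agent, treat its partners' summaries for those terms as a single summary. Proposition 3 allows an arbitrary distribution of it. After rescaling by $w_i$, the construction at accuracy $\varepsilon/2$ gives a set $O_i$ containing a response within $\varepsilon w_i/2$ of the best, whatever the other agents do.

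Start from an optimal joint policy and replace its components, one at a time, with such responses. The total loss is at most $\varepsilon$. It remains to maximize a sum of unary and pairwise functions over $\prod_iO_i$. Dynamic programming on a tree decomposition does this in time polynomial in $n$, $1/\varepsilon$ and $\max_i|O_i|$. □

## 5. LOWER BOUNDS

We turn the games of Section 3.3 into planning instances by describing how each agent generates its string. The string is emitted through the codes of Definition 8, one letter per step. The local state records the current symbol, the position, and the few choices that the agent must remember. All local rewards are zero.

Some agents begin with a random draw, followed by a choice and possibly a second draw. These moves take two steps. We put two dummy symbols at the start of every string, 0 for bits and $\mathsf L$ for pointers, so that the moves are finished before they affect a label.

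If $G^*$ is the largest expected payoff that the agents can achieve in the game, the resulting instance has

$$\mathrm{OPT}=\kappa+\delta G^*. \tag{3}$$

### 5.1 Running Time

A *binary constraint system* has variables over an alphabet of size $B$, and $m$ constraints. Each constraint lists the allowed pairs of values for two distinct variables. We may assume that every list is nonempty and that every variable occurs. The system's *value* is the largest fraction of constraints that one assignment satisfies. The *$\eta$-gap problem* is to distinguish value 1 from value at most $1-\eta$. We use two known results, with $\eta$ rational in each.

- **PCP theorem [3].** For some fixed $B$ and $\eta>0$, the $\eta$-gap problem is NP-hard.
- **Guruswami, Lin, Ren, Sun and Wu [10, Theorems 1.2 and 4.1].** Under ETH, there is $\eta>0$ such that the $\eta$-gap problem cannot be solved in time $h(m)B^{O(m^\gamma)}$ for any $\gamma<1$ and computable $h$.

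The reductions for LOOKUP and MEET adapt the standard constraint–variable game (see, e.g., [1]). The reduction for AGREE makes one agent follow a word chosen by the other, an idea also used in [14].

**THEOREM 6.** *If $f$ simulates LOOKUP or AGREE, then solving $\mathrm{PLAN}(f,2)$ to some constant accuracy is NP-hard. If $f$ simulates MEET, then $\mathrm{PLAN}(f,2)$ cannot be solved to accuracy $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$ unless P = NP. In that case ETH also excludes time $h(\varepsilon)n^{O(\varepsilon^{-\gamma})}$ for every $\gamma<1$ and computable $h$.*

**PROOF.** From a constraint system we construct local MDPs of size $\mathrm{poly}(m,B)$.

*AGREE.* An assignment is written with $B$ bits per variable, exactly one of which is 1. Agent 2 has deterministic transitions and writes any assignment. Agent 1 draws a constraint uniformly, chooses an allowed pair for it, and writes any assignment extending that pair. It can match agent 2's assignment exactly when that assignment satisfies the drawn constraint. Hence $G^*$ is the value of the system.

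*LOOKUP and MEET.* A *slot* is a constraint together with one of its two variables, so there are $2m$ slots. String positions are indexed by pairs (slot, value).

In both games, agent 2 draws a variable with probability proportional to its number of slots. It then chooses a value, draws one of that variable's slots uniformly, and points to the resulting position. Its policy amounts to an assignment, and its slot is uniformly distributed.

In LOOKUP, agent 1 goes through the constraints in order. For each one it chooses an allowed pair, writes 1 at the two corresponding positions, and writes 0 at the other positions of that constraint.

In MEET, agent 1 draws a constraint uniformly and chooses an allowed pair. It then draws one of the two slots uniformly and points to the corresponding position.

In either game, agent 1's policy selects an allowed pair for each constraint. Let $\theta$ be the fraction of slots to which the two policies give the same value. The expected payoff is $\theta$ in LOOKUP and $\theta/(2m)$ in MEET.

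If the system is satisfiable, $\theta=1$ is attainable. Every constraint violated by agent 2's assignment has a slot on which the policies disagree. So if the system has value at most $1-\eta$, then $\theta\le1-\eta/2$.

By (3), accuracy $\delta\eta/5$ decides the $\eta$-gap problem for AGREE and LOOKUP. Accuracy $\delta\eta/(9m)$ decides it for MEET. The two cited results now give all the claims. □

### 5.2 Size of Coverage Sets

**THEOREM 7.** *Suppose that $f$ simulates a game with constant $\delta$, and fix $\varepsilon\le\delta/2$. There are instances with arbitrarily large $T$ in which every $\varepsilon$-coverage set, for either agent, has size $2^{\Omega(T)}$ if the game is LOOKUP or AGREE, and size $T^{\Omega(1/\varepsilon)}$ if it is MEET.*

**PROOF.** Use $m$ slots with $B$ values each, and index the positions by pairs (slot, value). Then $T=\Theta(mB)$. An agent that writes bits chooses one value in each slot and writes 1 exactly at those positions. An agent that points draws a slot uniformly, chooses a value, and points there.

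Every policy thus determines a vector in $\{1,\dots,B\}^m$. If the two vectors agree on a fraction $\theta$ of the slots, the expected payoff is $\theta$ in LOOKUP, $[\theta=1]$ in AGREE, and $\theta/m$ in MEET. A best response has $\theta=1$.

For LOOKUP and AGREE, take $B=16$ and let $m$ grow. For MEET, take $m=\lfloor\delta/(2\varepsilon)\rfloor$ and let $B$ grow. In each case, a response within $\varepsilon$ of the best must have $\theta\ge1/2$.

One vector agrees in at least half the slots with at most $2^mB^{m/2}$ of the $B^m$ vectors. A coverage set therefore needs at least $(B/4)^{m/2}$ policies. This gives both bounds. □

### 5.3 Completing the Classification

**PROOF OF THEOREM 1.** For a precedence task, words of equal length with the same summary are equivalent. So $\nu$ is polynomially bounded for precedence tasks, and bounded for event tasks.

If some $K_i$ is branching, Proposition 1(a) makes $\nu$ exponential along an arithmetic progression of lengths. Then $f$ is not a precedence task, and Theorems 3, 6 and 7 give case III.

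Suppose that neither is branching but some $K_i$ satisfies Proposition 1(b). Then $\nu$ is unbounded, so $f$ is not an event task. It is a precedence task by Theorem 2. Theorem 5 gives the upper bounds of case II, and Theorems 4, 6 and 7 give the lower bounds.

Otherwise $\nu$ is bounded, and $f$ is an event task by Theorem 2. With $d=0$, expression (2) is $(4/\varepsilon+1)^q$, so Theorem 5 gives case I.

Proposition 1 decides among the cases. Lower bounds for two terms extend to larger $k$ by adding terms of weight zero. □

The classification depends on allowing penalties, as the model of [5] does. The task $f(x,y)=[x\ne y]$ on bit strings has type III, yet it becomes easy when penalties are forbidden.

**PROPOSITION 5.** *For this task, fixed $k$ and nonnegative weights, a randomized algorithm finds a joint policy of value at least $\mathrm{OPT}-\varepsilon$ with probability at least $1/2$, in time $h(\varepsilon)n^{O(1)}$ for a computable $h$.*

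**PROOF.** We use the standard fingerprint for equality. Choose a uniformly random binary matrix $R$ with $T$ columns and $r=\lceil\log_2(4/\varepsilon)\rceil$ rows. Replace $f$ with $[Rx\ne Ry]$, computed modulo 2.

This never increases the value of a joint policy. It lowers the value of a fixed optimal joint policy by at most $2^{-r}\le\varepsilon/4$ in expectation. By Markov's inequality, the loss is at most $\varepsilon/2$ with probability at least $1/2$.

Each agent can accumulate its $k$ fingerprints in its local state. Use them as summaries, with $q=2^{kr}$ and $d=0$, and run the algorithm of Section 4 to accuracy $\varepsilon/2$. □

## 6. CONCLUSION

Local events were introduced in [5] as a convenient way to couple independent agents. For two agents with a finite horizon and a fixed number $k\ge2$ of signed terms of a fixed finite-state task, events and their order also mark the limit of efficient approximation, unless P = NP. Every task that they can express has an approximation scheme based on coverage sets. Every other task is NP-hard to approximate and can require exponentially large coverage sets. Where order is needed, the exponent $O(1/\varepsilon)$ is optimal for coverage sets, and under ETH it is nearly optimal for any algorithm.

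Several neighboring questions remain open. We have not classified instances with a single term. We have also not classified instances with only nonnegative weights, where Proposition 5 shows that new algorithms appear. Tasks that couple three or more agents at once, and automata whose payments accumulate without bound, lie outside the present results.
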